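# The Bias of Nearest Neighbors Sampling for Conditional Mutual Information in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural estimators of conditional mutual information (CMI) train a classifier to separate the data from a resampled batch, in which $X$ is borrowed from one of the $k$ nearest neighbors of $Z$ among $N$ samples. With an optimal classifier, these estimators overshoot the CMI.

In this paper, we determine the overshoot for data with $d$ i.i.d. coordinates as $d$ grows. When $N/k=e^{dR}$, the overshoot per coordinate converges to a single-letter rate–distortion formula. The limit is positive at every finite $R$ whenever $Z$ is continuous and dependent on $X$, so no exponential sample size removes the bias. We also find the least overshoot attainable by any rule that matches on $Z$. For Gaussian data, we show that the bias vanishes exactly when $(N/k)^{1/d}\gg d^{1/4}$, with sharp constants. Finally, we prove that $d^{(1/4-o(1))d}$ samples are necessary whenever the density of each coordinate of $Z$ is bounded above and below on an interval.

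## I. Introduction

The CMI $I(X;Y|Z)$ is the divergence between the joint law $p(x,y,z)$ and the product law $p(x|z)p(y,z)$. Neural estimators of a divergence [2], [3] need samples from both laws, but the data provide only the first. Molavipour, Bassi, and Skoglund [1] obtain the second by *isolated $k$-NN* resampling, which pairs each $(Y_i,Z_i)$ with the $X$-values of samples whose $Z$ is close to $Z_i$. They build three estimators on this batch and prove consistency in a fixed dimension.

In their experiment with growing dimension, some estimates exceed the true CMI, even those designed as lower bounds [1, Sec. IV-C]. They attribute this to a small clipping parameter. There is also a second mechanism. The classifier never sees the product law. It sees the law $Q$ of the resampled triples, and the quantity that it learns is
$$D(P\|Q)=I(X;Y|Z)+\Delta,\qquad \Delta\ge0 .$$
We ask how large $\Delta$ is in high dimensions, and how many samples are needed to remove it.

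The existing guarantees concern a fixed dimension. Sen et al. [4], who introduced a nearest-neighbor bootstrap for testing conditional independence, bound its error in total variation under smoothness conditions; see also [5]. The bias of order $N^{-2/d}$ for matching estimators of a mean is classical [6], and the power $4/d$ found below corresponds to its square. These results do not locate the required sample size as $d$ grows.

The known barriers to information estimation are of another kind. Those in [7], [8] concern underestimation and are exponential in the information being estimated. The counting estimator of [9] collapses to zero when $d$ grows with the sample size fixed, and [10] gives an exact bias law for the Kraskov–Stögbauer–Grassberger estimator in a fixed dimension. The bias studied here is upward, is present when the CMI is zero, and persists at every exponential sample size. The regime $\log N\propto d$ has been studied for kernel smoothers by methods of statistical physics [11], [12].

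Our approach treats the $N$ samples as a random codebook. The first formula rests on the generalized asymptotic equipartition property in the form given by Dembo and Kontoyiannis [13]. The second treats matching as channel simulation [14], [15] with a prescribed codebook law and decoder, and borrows the change-of-measure and single-letterization techniques of that field. To our knowledge, both formulas and the $d^{d/4}$ threshold are new.

Section II identifies the bias. Section III states the main results, and Section IV evaluates them for the model of [1]. Section V concludes the paper, and the longer proofs are in the appendices.

## II. Preliminaries and Challenges

Let $(X,Y,Z)$ be real random variables with law $P$. One sample $(\mathbf X,\mathbf Y,\mathbf Z)\sim P^d$ consists of $d$ i.i.d. copies of this triple.

*Notation:* Logarithms are natural. We write $I=I(X;Z)$, $\mu$ for the law of $Z$, and $\nu_x$ for its law given $X=x$, with $\nu_{\mathbf x}=\bigotimes_i\nu_{x_i}$. When $I<\infty$, we put $\imath=\log\frac{dP_{XZ}}{d(P_X\otimes\mu)}$. The closed Euclidean ball is denoted by $B(\mathbf z,r)$, and $[a]^+=\max\{a,0\}$.

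### A. Resampling

The method of [1] isolates $m$ of the $n$ samples, which we call *queries*. We call the remaining $N=n-m$ samples *donors*.

**Definition 1.** Let $1\le k<N$. A *matching rule* selects $k$ distinct donors as a possibly randomized function of the query's $\mathbf Z$ and the donors' $\mathbf Z_1,\dots,\mathbf Z_N$. It may depend on $P$. *Isolated $k$-NN* selects the $k$ donors closest to $\mathbf Z$ in Euclidean distance.

Let $(\hat{\mathbf X},\hat{\mathbf Z})$ be a uniformly chosen one of the selected donors, and let $Q$ be the law of $(\hat{\mathbf X},\mathbf Y,\mathbf Z)$. The *rate* and the *overshoot* are
$$R_d:=\frac1d\log\frac Nk,\qquad \Delta:=D(P_{XZ}^d\,\|\,Q_{XZ}).$$

For every rule, $\mathbb P(\hat{\mathbf Z}\in S\mid\mathbf Z)\le\frac1k\sum_j\mathbb P(\mathbf Z_j\in S)=\frac Nk\mu^d(S)$. Hence, given $\mathbf Z=\mathbf z$, the vector $\hat{\mathbf Z}$ has a density $\kappa(\mathbf z,\cdot)\le N/k$ with respect to $\mu^d$. The selection does not use the donors' $\mathbf X$-values, so
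$$G(\mathbf x,\mathbf z):=\frac{dQ_{XZ}}{d(P_X^d\otimes\mu^d)}=\int\kappa(\mathbf z,\hat{\mathbf z})\,\nu_{\mathbf x}(d\hat{\mathbf z})\le\frac Nk. \tag{1}$$
In particular,
$$\Delta\ge d(I-R_d). \tag{2}$$
When $I<\infty$, we have $\Delta=\mathbb EL_d$, where
$$L_d:=\sum_{i=1}^d\imath(X_i,Z_i)-\log G(\mathbf X,\mathbf Z). \tag{3}$$

**Lemma 1.** Suppose that $\mu$ has no atoms. For isolated $k$-NN,
$$\kappa(\mathbf z,\hat{\mathbf z})=\psi\big(\mu^d(B(\mathbf z,|\hat{\mathbf z}-\mathbf z|))\big),$$
where
$$\psi(u):=\frac Nk\,\mathbb P\big(\mathrm{Bin}(N-1,u)\le k-1\big)=\mathbb E\,\frac{1\{u\le U\}}{U}$$
and $U\sim\mathrm{Beta}(k+1,N-k)$. Thus $\hat{\mathbf Z}$ is drawn from $\mu^d$ conditioned on a ball centered at $\mathbf z$ of random mass $U$. Moreover, $\mathbb E[1/U]=N/k$ and $\mathbb EU\le2k/N$.

*Proof.* Distances have continuous laws, so there are no ties. A donor at $\hat{\mathbf z}$ is selected exactly when at most $k-1$ of the others are closer, which gives the first expression for $\psi$. The second follows from the beta integral for a binomial tail. The moments are those of the beta law. ∎

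### B. The target of the estimators

The joint batch consists of original samples. The product batch contains the $k$ resampled triples of every query. We weight the two batches equally. For a classifier $\omega$ with odds $\Gamma=\omega/(1-\omega)$, the estimators of [1] are
$$\hat I_{LDR}=\langle\log\Gamma\rangle_{\rm joint},\qquad \hat I_{NWJ}=\hat I_{LDR}+1-\langle\Gamma\rangle_{\rm prod},\qquad \hat I_{DV}=\hat I_{LDR}-\log\langle\Gamma\rangle_{\rm prod}.$$
The brackets are averages over test batches, which are independent of $\omega$ and built with the same $N$ and $k$ as the training batches. For a fixed $\omega$, the mean of the training loss is
$$\mathcal L(\omega)=-\tfrac12\mathbb E_{P^d}\log\omega-\tfrac12\mathbb E_Q\log(1-\omega).$$

**Lemma 2.** For every matching rule, $D(P^d\|Q)=I(\mathbf X;\mathbf Y|\mathbf Z)+\Delta$. If this is finite and $\omega$ minimizes $\mathcal L$, then
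$$\mathbb E\hat I_{DV}\ \ge\ \mathbb E\hat I_{NWJ}=\mathbb E\hat I_{LDR}=I(\mathbf X;\mathbf Y|\mathbf Z)+\Delta .$$

*Proof.* Since $Q=P^d_{YZ}Q_{X|Z}$, the identity is the chain rule. Pointwise minimization gives $\Gamma=dP^d/dQ$, so $\mathbb E_{P^d}\log\Gamma=D(P^d\|Q)$ and $\mathbb E_Q\Gamma=1$. The inequality follows from $\log a\le a-1$. ∎

So $\Delta$ is the bias that remains after perfect training, and it does not involve $Y$. There are two difficulties in computing it:

1. The law $Q$ is not a product over coordinates.
2. The divergence evaluates $Q$ at points that are typical for $P^d$. These lie far in the tail of $Q$, so knowing the typical position of a neighbor is not enough.

## III. Main Results

### A. Exponentially many samples

**Assumption 1.** The law $\mu$ has no atoms, $\mathbb EZ^2<\infty$, and $0<I<\infty$.

No smoothness is required. The excluded values of $I$ are immediate: $\Delta=0$ if $I=0$, and $\Delta=\infty$ if $I=\infty$, by (2).

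For $t>0$, define
$$r_0(t):=\sup_{\lambda\ge0}\Big\{-\lambda t-\mathbb E\log\int e^{-\lambda(Z-z)^2}\mu(dz)\Big\},$$
$$r_1(t):=\sup_{\lambda\ge0}\Big\{-\lambda t-\mathbb E\log\int e^{-\lambda(Z-z)^2}\nu_X(dz)\Big\}.$$
These are the rates needed to describe $Z$ with squared error $t$, using a codebook drawn from its prior and from its posterior, respectively. For $R>0$, let $t_R$ be the unique solution of $r_0(t_R)=R$.

**Theorem 1.** Let Assumption 1 hold, and let $d\to\infty$ with $R_d\to R\in(0,\infty)$. For isolated $k$-NN, $L_d/d$ converges in $L^1$ to
$$\delta(R):=I-R+r_1(t_R), \tag{4}$$
and hence $\Delta/d\to\delta(R)$. Moreover:

(a) $\delta(R)>0$ for every finite $R$;

(b) $\delta(R)=I-R$ if and only if $R\le R_c:=r_0\big(2\,\mathbb E\operatorname{Var}(Z|X)\big)$.

*Proof.* See Appendix A. ∎

The classifiers of [1] are clipped to an interval $[\tau,1-\tau]$. For these, the bias takes the following form.

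**Corollary 1.** In the setting of Theorem 1, fix $0<\tau<\frac12$. Let $\omega_d$ be clipped classifiers whose loss $\mathcal L$ is within $o(1)$ of the minimum over all clipped classifiers. Then all three estimators converge in probability to their largest possible values. In particular, $\hat I_{LDR}\to\log\frac{1-\tau}{\tau}$, even when the CMI is zero.

*Proof.* The event $\{L_d>d\delta(R)/2\}$ has $P^d$-probability tending to one and $Q$-probability at most $e^{-d\delta(R)/2}$. The minimal loss therefore tends to $-\log(1-\tau)$, which is also a pointwise lower bound on the loss. It follows that $\omega_d\to1-\tau$ in $P^d$-probability and $\omega_d\to\tau$ in $Q$-probability. By boundedness, both batch averages converge in $L^1$. ∎

### B. The best matching rule

One may hope to reduce the bias with a different metric or a learned representation of $\mathbf Z$. The next result gives the limit of all such changes.

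Let $V$ range over the laws of a scalar triple $(X,Z,\hat Z)$ with $V_{XZ}=P_{XZ}$. Define
$$A(V):=\mathbb E_V\,D\big(V_{X|Z,\hat Z}\,\|\,P_{X|Z}(\cdot|\hat Z)\big),\qquad J(V):=D(V_{Z\hat Z}\,\|\,\mu\otimes\mu),$$
$$\delta^*(R):=\inf_V\big\{A(V)+[J(V)-R]^+\big\}. \tag{5}$$

**Theorem 2.** For every $d$, $N$, $k$, and every matching rule,
$$\Delta\ge d\,\delta^*(R_d).$$
If $I<\infty$ and $R_d\to R<\infty$, then the infimum of $\Delta/d$ over matching rules converges to $\delta^*(R)$.

*Proof.* See Appendix B. ∎

**Remark 1.** By (2) and Theorem 1(b), isolated $k$-NN is asymptotically optimal among all rules when $R\le R_c$. At higher rates it can be far from optimal. Suppose that $X$ depends on $Z$ only through a finite-valued function $\phi(Z)$. Drawing $\hat Z$ from $\mu$ given $\phi(\hat Z)=\phi(Z)$ yields $A=0$ and $J=H(\phi(Z))$. Hence $\delta^*(R)=0<\delta(R)$ for $R\ge H(\phi(Z))$.

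### C. The sample size that removes the bias

By Theorem 1(a), the rate must diverge. Consider first the Gaussian model
$$X=\sqrt\gamma\,Z+W,\qquad Z,W\ \text{independent }\mathcal N(0,1),\quad\gamma>0. \tag{6}$$

**Theorem 3.** In the model (6), let $d\to\infty$ and $R_d\to\infty$ at arbitrary relative speeds, and put $s:=(k/N)^{2/d}$.

(a) For isolated $k$-NN,
$$\Delta=(1+o(1))\,\frac{\gamma(\gamma+2)}4\;d\Big(\frac kN\Big)^{4/d}.$$

(b) Every matching rule satisfies
$$\Delta\ge(1-o(1))\,\frac{\gamma^2}4\;d\Big(\frac kN\Big)^{4/d}.$$
This bound is attained by selecting the $k$ nearest neighbors of the dilated query $(1+s)\mathbf Z$.

In addition, $\delta^*(R)>0$ for every finite $R$.

*Proof.* See Appendix C. ∎

**Corollary 2.** In the model (6), as $d\to\infty$, isolated $k$-NN has $\Delta\to0$ if and only if
$$(N/k)^{1/d}\big/d^{1/4}\to\infty .$$
This condition is necessary for every matching rule. If the ratio tends to $a\in(0,\infty)$, then isolated $k$-NN has $\Delta\to\gamma(\gamma+2)/(4a^4)$.

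*Proof.* Along subsequences with bounded $R_d$, Theorem 2 and the positivity of $\delta^*$ give $\Delta\to\infty$. Along those with $R_d\to\infty$, apply Theorem 3. ∎

The need for about $d^{d/4}$ samples is not special to Gaussian data. It also follows from a boundedness condition of the type used in [1, Assumption 2], imposed on $Z$ alone.

**Assumption 2.** The variable $Z$ has a density on $[0,1]$ with values in $[a,1/a]$ for some $a>0$, and $X$ is not independent of $Z$.

**Theorem 4.** Under Assumption 2, there are constants $c,C>0$, depending only on $P_{XZ}$, such that isolated $k$-NN satisfies
$$\Delta\ge c\,d\,(k/N)^{4/d}-C\log d$$
for all $d\ge2$ and $1\le k<N$. In particular, a bounded overshoot requires $N/k\ge d^{(1/4-o(1))d}$.

*Proof.* See Appendix D. ∎

## IV. Numerical Illustration

In the model (6), [13, Example 1] gives
$$r_0(v+v^2)=\tfrac12(v^2-v-\log v),\qquad0<v\le1,$$
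and $r_0(t)=0$ for $t\ge2$. Each $\nu_x$ is Gaussian with variance $1/(1+\gamma)$, so $r_1(t)=r_0((1+\gamma)t)$. This makes (4) explicit.

After rescaling, the experiment in [1, Sec. IV-C] has $\gamma=100/34$. Then $I\approx0.686$ and $R_c\approx0.380$. Its larger dataset has $10^6$ samples, so $N/k\le10^6$. At $N/k=10^6$ we obtain the following values, in nats.

| $d$ | 10 | 15 | 20 | 25 |
|---|---|---|---|---|
| True CMI | 5.6 | 8.4 | 11.2 | 14.0 |
| $d\,\delta(R_d)$ | 0.1 | 0.8 | 2.3 | 4.4 |

The last row evaluates a limit formula and carries no guarantee at finite $d$. The bound (2) does hold at finite $d$, and it gives $\Delta>3.3$ at $d=25$. Resampling alone can therefore cause a substantial overshoot at these sizes. We have run no simulations and do not claim that it accounts for the particular curves in [1], where clipping and imperfect training also act.

## V. Discussion and Final Remarks

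We found the bias that nearest neighbors sampling adds to a CMI estimate in high dimensions, and the least bias that any rule matching on $Z$ can have. For Gaussian data, all the information quantities in the problem are $O(d)$, yet the logarithm of the required sample size is $(\frac14+o(1))\,d\log d$. The number of neighbors enters the leading-order results only through $N/k$.

The consequences for the estimators concern classifiers that are optimal or nearly so. A weak classifier may miss the difference between $P_{XZ}^d$ and $Q_{XZ}$, or offset it by underestimating the CMI. In that case, improving the classifier can make the estimate worse.

Lemma 2 also points to a correction. A second classifier that sees only $(\mathbf x,\mathbf z)$ targets $\Delta$, and subtracting its estimate removes the bias at the population level. This is the divergence version of the correction in [4]. When donors are selected at random, it reduces to the difference estimator of [3]. Its finite-sample behavior, and the extension of our formulas to dependent coordinates, are left for future work.

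## Appendix A: Proof of Theorem 1

### A. Preliminaries

We use two known results.

**Lemma 3** ([13, Theorem 1 and Proposition 2]). Let $(S_i)$ and $(T_i)$ be independent i.i.d. sequences in Polish spaces. Let $g\ge0$ be measurable, with $\mathbb E\,\operatorname{ess\,inf}_Tg(S,T)=0$ and $0<\bar t:=\mathbb Eg(S,T)<\infty$. For $0<t<\bar t$, almost surely,
$$-\frac1d\log\mathbb P\Big(\sum_{i\le d}g(S_i,T_i)\le dt\,\Big|\,S_1,\dots,S_d\Big)\to r(t),$$
where $r(t)=\sup_{\lambda\ge0}\{-\lambda t-\mathbb E\log\mathbb E[e^{-\lambda g(S,T)}|S]\}$. The supremum is finite and attained.

**Lemma 4** (Besicovitch covering theorem; see [16]). Suppose that each point of a bounded set in $\mathbb R^d$ is the center of a closed ball from a family with positive, bounded radii. Then the set is covered by at most $5^d$ subfamilies, each consisting of disjoint balls.

The function $r$ in Lemma 3 is convex and nonincreasing on $(0,\infty)$, hence continuous. It vanishes for $t\ge\bar t$ by Jensen's inequality. It is positive for $t<\bar t$, because the expression in braces has derivative $\bar t-t$ at $\lambda=0$. By monotonicity, the convergence extends to all $t>0$.

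We apply Lemma 3 twice. First take $S=Z$, $T\sim\mu$, and $g=(Z-T)^2$, so that $\bar t=2\operatorname{Var}Z$. Next take $S=(X,Z)$, $T$ uniform on $(0,1)$, and $g=(Z-F_X^{-1}(T))^2$, where $F_x^{-1}$ is the quantile function of $\nu_x$. Here $\bar t=2\mathbb E\operatorname{Var}(Z|X)$. This is positive, since otherwise $Z$ would be a function of $X$ and $I$ would be infinite.

In both cases the essential infimum is zero, because $Z$ lies in the supports of $\mu$ and $\nu_X$ almost surely. Thus, for each $t>0$, almost surely,
$$-\tfrac1d\log\mu^d\big(B(\mathbf Z,\sqrt{dt})\big)\to r_0(t),\qquad-\tfrac1d\log\nu_{\mathbf X}\big(B(\mathbf Z,\sqrt{dt})\big)\to r_1(t). \tag{7}$$

Put $c_\lambda(z):=\int e^{-\lambda(z-z')^2}\mu(dz')$. Since $\mu$ has no atoms, $c_\lambda\downarrow0$ as $\lambda\to\infty$, and so $r_0(0+)=\infty$. By convexity, $r_0$ decreases strictly from $\infty$ to $0$ on $(0,2\operatorname{Var}Z]$. Hence $t_R$ is well defined.

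### B. The limit

Fix a small $\epsilon>0$. Let $B_\pm=B(\mathbf Z,\sqrt{d(t_R\pm\epsilon)})$ and $u_\pm=\mu^d(B_\pm)$. By (7), there is $c>0$ such that almost surely, for all large $d$,
$$u_-\le e^{-cd}k/N,\qquad u_+\ge e^{cd}k/N .$$
Markov's inequality gives $\psi(u_-)\ge N/(2k)$. The Chernoff bound gives $\psi(u_+)\le\frac Nk\exp(-e^{cd}/16)$. Since $\psi$ is nonincreasing, (1) yields
$$\frac N{2k}\,\nu_{\mathbf X}(B_-)\le G(\mathbf X,\mathbf Z)\le\frac Nk\Big[\nu_{\mathbf X}(B_+)+\exp(-e^{cd}/16)\Big].$$
Using (7) again and letting $\epsilon\downarrow0$, we find that $\frac1d\log G\to R-r_1(t_R)$ almost surely.

Next we prove uniform integrability. By Lemma 1, $G(\mathbf x,\mathbf z)$ is an average of ratios $\nu_{\mathbf x}(B)/\mu^d(B)$ over balls $B$ centered at $\mathbf z$. If $G(\mathbf x,\mathbf z)<\eta$, one of these balls satisfies $\nu_{\mathbf x}(B)<\eta\,\mu^d(B)$. A disjoint family of such balls has total $\nu_{\mathbf x}$-mass at most $\eta$. Apply Lemma 4 with centers and radii bounded by $M$, and let $M\to\infty$. This gives
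$$\nu_{\mathbf x}\{\mathbf z:G(\mathbf x,\mathbf z)<\eta\}\le5^d\eta .$$
Therefore $\mathbb P(-\frac1d\log G>\log5+y)\le e^{-dy}$ for $y>0$, while $-\frac1d\log G\ge-R_d$ by (1). Hence $\frac1d\log G$ converges in $L^1$. The law of large numbers for the sum in (3) completes the proof of (4).

### C. Parts (a) and (b)

Part (b) holds because $r_1(t_R)=0$ exactly when $t_R\ge2\mathbb E\operatorname{Var}(Z|X)$.

For part (a), define
$$K_\lambda(z,dz'):=\frac{e^{-\lambda(z-z')^2}\mu(dz')}{c_\lambda(z)},\qquad Q_\lambda(dx,dz):=\mu(dz)\int K_\lambda(z,dz')P_{X|Z}(dx|z').$$
Let $\lambda$ attain the supremum in $r_0(t_R)=R$. Using the same $\lambda$ in $r_1(t_R)$ gives
$$\delta(R)\ge I+\mathbb E\log c_\lambda(Z)-\mathbb E\log\int e^{-\lambda(Z-z)^2}\nu_X(dz)=D(P_{XZ}\|Q_\lambda).$$

Since $I>0$, there is a Borel set $S$ for which $g(z):=\mathbb P(X\in S|Z=z)$ is not $\mu$-a.e. constant. For every $\lambda$, symmetry of the kernel gives
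$$\mathcal E_\lambda:=\iint e^{-\lambda(z-z')^2}\big(g(z)-g(z')\big)^2\mu(dz)\mu(dz')=2\int c_\lambda\,g\,(g-K_\lambda g)\,d\mu .$$
Consequently,
$$0<\mathcal E_\lambda\le2\,(\sup c_\lambda)\,\mathrm{TV}(P_{XZ},Q_\lambda). \tag{8}$$
Thus $Q_\lambda\ne P_{XZ}$, and $\delta(R)>0$. ∎

## Appendix B: Proof of Theorem 2

### A. Converse

Assume $\Delta<\infty$, and let $\tilde Q$ be the law of $(\hat{\mathbf X},\mathbf Z,\hat{\mathbf Z})$. Define a law $\mathbf V$ by
$$\frac{d\mathbf V}{d\tilde Q}(\mathbf x,\mathbf z,\hat{\mathbf z})=\frac{dP^d_{XZ}}{dQ_{XZ}}(\mathbf x,\mathbf z).$$
Its $(\mathbf x,\mathbf z)$-marginal is $P^d_{XZ}$, and $D(\mathbf V\|\tilde Q)=\Delta$.

Let $A_d$ and $J_d$ be the $d$-dimensional versions of $A$ and $J$. The chain rule gives
$$\Delta=A_d(\mathbf V)+D(\mathbf V_{Z\hat Z}\|\tilde Q_{Z\hat Z}).$$
The last term is nonnegative. It is also at least $J_d(\mathbf V)-dR_d$, because $\kappa\le e^{dR_d}$. Hence
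$$\Delta\ge A_d(\mathbf V)+[J_d(\mathbf V)-dR_d]^+ .$$

Let $V_i$ be the law of the $i$th coordinate triple under $\mathbf V$. Divergence from a product measure is superadditive, so $J_d(\mathbf V)\ge\sum_iJ(V_i)$. The same property, followed by Jensen's inequality, gives
$$A_d(\mathbf V)\ge\sum_i\mathbb E_{\mathbf V}D\big(\mathbf V_{X_i|\mathbf Z,\hat{\mathbf Z}}\,\|\,P_{X|Z}(\cdot|\hat Z_i)\big)\ge\sum_iA(V_i).$$
Both $A$ and $J$ are convex, since each is a divergence between two measures that depend affinely on $V$. The average of the $V_i$ is admissible in (5), and so $\Delta\ge d\,\delta^*(R_d)$.

### B. Achievability

Fix $\epsilon>0$ and an admissible $V$ with finite $A=A(V)$ and $J=J(V)$. Let $\jmath=\log\frac{dV_{Z\hat Z}}{d(\mu\otimes\mu)}$ and
$$T_{\mathbf z}:=\Big\{\hat{\mathbf z}:\sum_i\jmath(z_i,\hat z_i)\ge d(J-\epsilon)\Big\}.$$
By Markov's inequality, $\mu^d(T_{\mathbf z})\le e^{-d(J-\epsilon)}$ for almost every $\mathbf z$.

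The rule orders the donors at random and tosses a fair coin. On tails, it moves the donors lying in $T_{\mathbf z}$ to the front. It then selects the first $k$.

The heads branch ensures $\kappa\ge\frac12$, and hence $G\ge\frac12$. On tails, a given donor in $T_{\mathbf z}$ competes with $M\sim\mathrm{Bin}(N-1,\mu^d(T_{\mathbf z}))$ others. By Jensen's inequality, it is selected with probability
$$\mathbb E\min\Big\{1,\frac k{1+M}\Big\}\ge\mathbb E\frac k{k+M}\ge\frac k{k+N\mu^d(T_{\mathbf z})}.$$
Therefore
$$G(\mathbf x,\mathbf z)\ge\tfrac14e^{d\min\{R_d,\,J-\epsilon\}}\,\nu_{\mathbf x}(T_{\mathbf z}). \tag{9}$$

By the chain rule, $A+J$ is the divergence of $V$ from $\mu(dz)P_X(dx)\nu_x(d\hat z)$. Hence
$$\ell(x,z,\hat z):=\log\frac{dV_{\hat Z|X=x,Z=z}}{d\nu_x}(\hat z)$$
has mean $A+J-I$ under $V$. The event
$$\Big\{\hat{\mathbf Z}\in T_{\mathbf Z},\ \ \sum_i\ell(X_i,Z_i,\hat Z_i)\le d(A+J-I+\epsilon)\Big\}$$
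has $V^d$-probability tending to one. With $P_{XZ}^d$-probability tending to one, its conditional probability given $(\mathbf X,\mathbf Z)$ is thus at least $\frac12$. In that case a change of measure gives
$$\nu_{\mathbf X}(T_{\mathbf Z})\ge\tfrac12e^{-d(A+J-I+\epsilon)} .$$

Together with (3) and (9), this shows that $L_d/d\le A+[J-R]^++4\epsilon$ with probability tending to one. Also, $L_d/d\le\frac1d\big(\sum_i\imath(X_i,Z_i)+\log2\big)$, and the right side is uniformly integrable. Hence
$$\limsup_d\Delta/d\le A+[J-R]^++4\epsilon .$$
Optimize over $V$ and $\epsilon$. Since $\delta^*$ is 1-Lipschitz, this matches the converse. ∎

## Appendix C: Proof of Theorem 3

We treat both rules at once by taking the neighbors of $\mathbf y=c\,\mathbf Z$, where $c=1+\theta s$ and $\theta\in\{0,1\}$. Note that $s=e^{-2R_d}\to0$. Write
$$\mathbf e=\hat{\mathbf Z}-\mathbf y,\qquad\rho=|\mathbf e|,\qquad t=\rho^2/d,\qquad\zeta=|\mathbf Z|^2/d .$$

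### A. Preliminaries

Let $\Phi(u)=\mathbb Ee^{u\Theta_1}$, where $\Theta$ is uniform on the unit sphere of $\mathbb R^d$. If $j_n$ are the positive zeros of the Bessel function of order $d/2-1$, then [17, §§15.41, 15.51]
$$\Phi(u)=\prod_n(1+u^2/j_n^2), \tag{10}$$
$$\sum_n j_n^{-2}=\frac1{2d},\qquad\sum_n j_n^{-4}=\frac1{2d^2(d+2)},\qquad\sum_n j_n^{-6}=\frac1{d^3(d+2)(d+4)}.$$
Consequently, for all $u\ge0$, we have $1\le\Phi(u)\le e^{u^2/(2d)}$ and
$$0\le\log\Phi(u)-\frac{u^2}{2d}+\frac{u^4}{4d^2(d+2)}\le\frac{u^6}{3d^5}. \tag{11}$$

By Lemma 1, given $\mathbf y$ and $\rho$, the vector $\mathbf e$ has density proportional to $e^{-\langle\mathbf y,\mathbf e\rangle}$ on the sphere of radius $\rho$. Hence
$$\mathbb E\big[e^{\langle\mathbf a,\mathbf e\rangle}\mid\mathbf y,\rho\big]=\frac{\Phi(\rho|\mathbf a-\mathbf y|)}{\Phi(\rho|\mathbf y|)}. \tag{12}$$

**Lemma 5.** For every fixed $p<\infty$, $t/s\to1$ in $L^p$.

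*Proof.* Put $\eta=|\mathbf y|^2/d$. The mass of $B(\mathbf y,r)$ equals
$$(2\pi)^{-d/2}e^{-d\eta/2}\int_{|\mathbf v|\le r}e^{-|\mathbf v|^2/2}\,\Phi(|\mathbf v||\mathbf y|)\,d\mathbf v .$$
So, for every $u>0$,
$$a_d\,u\,e^{-\eta-u}\le\mu^d\big(B(\mathbf y,\sqrt{du})\big)^{2/d}\le a_d\,u\,e^{-\eta+u\eta}, \tag{13}$$
where $a_d=\frac d2\big((d/2)!\big)^{-2/d}\to e$.

The mass $T=\mu^d(B(\mathbf y,\rho))$ has density $\psi\le N/k$ and is independent of $\mathbf y$. Its mean is $\frac12\mathbb EU\le k/N$. Thus $\xi:=T^{2/d}/s=(NT/k)^{2/d}$ tends to $1$ in probability, and $\mathbb E\xi^p\le1$ for $p\le d/2$. Since $\eta\to1$ in probability, (13) with $u=(1\pm\epsilon)s$ shows that $t/s\to1$ in probability.

It remains to bound all moments. Put $t_1=s\xi e^{\eta+1}$. For large $d$, $\mathbb Et_1^p\le C_ps^p$. If $t_1\le1$, the lower bound in (13) implies $t\le t_1$.

Since $\psi$ is nonincreasing, $\rho$ is stochastically smaller than the distance from $\mathbf y$ to an independent sample. So $\mathbb Et^{2p}\le C_p$. By the Cauchy–Schwarz and Markov inequalities,
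$$\mathbb E[t^p;\,t_1>1]\le\big(\mathbb Et^{2p}\;\mathbb Et_1^{2p}\big)^{1/2}\le C_p's^p .$$
Every moment of $t/s$ is therefore bounded for large $d$, which proves the lemma. ∎

### B. Upper bounds

By convexity, conditioning on $\rho$ can only increase the divergence. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. By (12), given $\mathbf Z=\mathbf z$ and $\rho$, the density of $\hat{\mathbf X}-\sqrt\gamma\,\mathbf z$ at $\mathbf w$ is
$$\varphi(\mathbf w-\sqrt\gamma\,\theta s\,\mathbf z)\;e^{-\gamma\rho^2/2}\;\frac{\Phi\big(\rho\,|\sqrt\gamma\,\mathbf w-(c+\gamma\theta s)\mathbf z|\big)}{\Phi(\rho c|\mathbf z|)}.$$
Under $P^d$ the corresponding density is $\varphi(\mathbf w)$.

Let $\mathbf W\sim\varphi$ be independent of $(\mathbf Z,\rho)$, and put $v=|\sqrt\gamma\,\mathbf W-(c+\gamma\theta s)\mathbf Z|^2/d$. Then (11) gives
$$\frac\Delta d\le\mathbb E\Big[\frac{\gamma\theta^2s^2\zeta}2+\frac t2(\gamma-v+c^2\zeta)+\frac{d}{d+2}\,\frac{t^2(v^2-c^4\zeta^2)}4+\frac{t^3c^6\zeta^3}3\Big].$$
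Since $\mathbb E[v|\mathbf Z,\rho]=\gamma+(c+\gamma\theta s)^2\zeta$, the second term has mean $-\frac12\gamma\theta s(2c+\gamma\theta s)\,\mathbb E[t\zeta]$.

We have $t/s\to1$, $\zeta\to1$, and $v\to1+\gamma$ in every $L^p$. Therefore
$$\limsup\frac\Delta{ds^2}\le\frac{\gamma\theta^2}2-\gamma\theta+\frac{(1+\gamma)^2-1}4=\frac{\gamma^2}4+\frac{\gamma(1-\theta)^2}2 .$$
Taking $\theta=0$ and $\theta=1$ gives the upper bounds in (a) and (b).

### C. Lower bound for isolated $k$-NN

Let $\theta=0$, and fix $\mathbf z$ with $|\zeta-1|\le d^{-1/3}$. Such $\mathbf z$ have total probability tending to one, and the others contribute nonnegatively to $\Delta$. The estimates below are uniform over these $\mathbf z$.

Put $\alpha=\gamma s$, $b=\alpha/(1+\alpha)$, and $\mathbf w=\mathbf x-\sqrt\gamma\,\mathbf z$. We apply the Donsker–Varadhan inequality with
$$f(\mathbf w)=-\tfrac\alpha2|\mathbf w|^2+\sqrt\gamma\,s\,\langle\mathbf w,\mathbf z\rangle .$$
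Under $Q$, the vector $\mathbf w$ is $\sqrt\gamma\,\mathbf e$ plus independent standard Gaussian noise. Integrating out the noise and using (12), we obtain
$$D(P^d_{X|\mathbf z}\|Q_{X|\mathbf z})\ge-\frac d2\big(\alpha-\log(1+\alpha)\big)-\frac{\gamma s^2d\zeta}{2(1+\alpha)}-\log\mathbb E\big[e^{-H(\rho)}\mid\mathbf z\big], \tag{14}$$
where
$$H(\rho):=\frac{b\gamma\rho^2}2+\log\frac{\Phi(\rho|\mathbf z|)}{\Phi((1-b)\rho|\mathbf z|)}.$$
By (10), $H$ is nonnegative and increasing. The first two terms of (14) sum to $-(\gamma^2/4+\gamma/2+o(1))\,ds^2$.

Fix $\epsilon\in(0,1)$, and set $\rho_0^2=(1-\epsilon)ds$ and $H_0=H(\rho_0)$. For $x\ge0$,
$$(2b-b^2)(x-x^2)\le\log\frac{1+x}{1+(1-b)^2x}\le(2b-b^2)x .$$
Summing over $x=\rho_0^2|\mathbf z|^2/j_n^2$ gives
$$H_0=(1-\epsilon+o(1))\,(\gamma^2/2+\gamma)\,ds^2=o(d).$$
By (13), for large $d$,
$$\pi:=\mathbb P(\rho<\rho_0\mid\mathbf z)\le\frac Nk\,\mu^d(B(\mathbf z,\rho_0))\le e^{-\epsilon d/4}.$$
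Hence
$$\log\mathbb E[e^{-H(\rho)}|\mathbf z]\le-H_0+\log\big(1+\pi(e^{H_0}-1)\big)\le-H_0(1-\pi e^{H_0})=-(1-o(1))H_0 .$$
Insert this into (14) and let $\epsilon\downarrow0$. We get $\liminf\Delta/(ds^2)\ge\gamma^2/4+\gamma/2$, which completes part (a).

### D. Lower bound for every rule

By Theorem 2, it suffices to show that $\delta^*(R)\ge(1-o(1))\gamma^2s^2/4$ as $R\to\infty$, where $s=e^{-2R}$. Since $\delta^*$ is nonincreasing, this also proves its positivity at every finite rate.

Let $V$ have finite $A(V)$ and $J(V)$. Then $\hat Z$ has a finite second moment. Write $\hat Z=aZ+S$ with $\mathbb E[SZ]=0$, and put
$$\sigma^2=\mathbb ES^2>0,\qquad\beta=\mathbb E[WS]/\sigma,\qquad\text{where }W=X-\sqrt\gamma Z .$$
The Gaussian maximum entropy bound gives
$$h(\hat Z|Z)\le\tfrac12\log(2\pi e\sigma^2),\qquad h(X|Z,\hat Z)\le\tfrac12\log\big(2\pi e(1-\beta^2)\big).$$
Also, $\mathbb E(X-\sqrt\gamma\hat Z)^2=1+\gamma(1-a)^2+\gamma\sigma^2-2\sqrt\gamma\,\sigma\beta$. Using $-\log(1-\beta^2)\ge\beta^2+\beta^4/2$, we find
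$$J(V)\ge\tfrac12(a^2+\sigma^2-1-\log\sigma^2),\qquad A(V)\ge\tfrac\gamma2(1-a)^2+\tfrac12(\beta-\sqrt\gamma\,\sigma)^2+\tfrac14\beta^4 .$$

We may restrict attention to those $V$ with $A(V)+[J(V)-R]^+\le\gamma^2s^2/4$. For these, uniformly, $a\to1$ and $|\beta-\sqrt\gamma\,\sigma|=O(s)$. Moreover, $J(V)\le R+o(1)$, which forces $\sigma^2\ge(1-o(1))s$. Thus $\beta\ge(1-o(1))\sqrt{\gamma s}$, and $A(V)\ge(1-o(1))\gamma^2s^2/4$. ∎

## Appendix D: Proof of Theorem 4

Throughout, $c$ and $C$ are positive constants that depend only on $P_{XZ}$ and may change from line to line. By (2) we may assume $I<\infty$, so Assumption 1 holds. Since $\Delta\ge0$, we may also assume that $d$ is large.

For any fixed $R_0$, we have $\Delta\ge cd$ whenever $R_d\le R_0$ and $d$ is large. Otherwise there would be a sequence with $\Delta/d\to0$ and $R_d\to R\in[0,R_0]$. This contradicts Theorem 1(a) if $R>0$, and (2) if $R=0$. We therefore assume $R_d\ge R_0$, for a large constant $R_0$.

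The plan is to dominate $Q_{XZ}$ by polynomially many of the product laws $Q_\lambda^d$ from Appendix A, each of which is far from $P^d_{XZ}$.

### A. Distance from $Q_\lambda$

Let $\lambda\ge1$, and take $g$ and $\mathcal E_\lambda$ as in (8). Divide $[0,1]$ into $M=\lceil\sqrt\lambda\rceil$ equal intervals. Let $T_l$ and $T'_l$ be uniform on the $l$th interval, all independent. Points in equal or adjacent intervals satisfy $\lambda(z-z')^2\le4$, so
$$\sum_{|l-l'|\le1}\mathbb E\big(g(T_l)-g(T'_{l'})\big)^2\le CM^2\mathcal E_\lambda .$$
Telescoping and the Cauchy–Schwarz inequality give $\mathbb E(g(T_l)-g(T'_{l'}))^2\le CM^3\mathcal E_\lambda$ for all $l,l'$. The average of the left side over $l,l'$ is twice the variance of $g$ under the uniform law, which is positive. Hence $\mathcal E_\lambda\ge c\lambda^{-3/2}$. Since $\sup c_\lambda\le C\lambda^{-1/2}$, (8) yields
$$\mathrm{TV}(P_{XZ},Q_\lambda)\ge c/\lambda . \tag{15}$$

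### B. Domination by product laws

Let $\lambda\ge1$, $z\in[0,1]$, and $Z'\sim K_\lambda(z,\cdot)$. The density of $\sqrt\lambda(Z'-z)$ at $y$ is at most $Ce^{-y^2}$. It is at least $c$ on $[0,\frac12]$ or on $[-\frac12,0]$. Thus $\lambda(Z'-z)^2$ has mean and variance in $[c,C]$ and a bounded third moment, uniformly in $z$ and $\lambda$.

By Lemma 1 and Markov's inequality, $e^{-d}\le UN/k\le e^d$ with probability at least $1-3e^{-d}$. Fix $\mathbf z$ and a ball $B=B(\mathbf z,r)$ whose mass $U$ lies in this range. Comparison with an inscribed cube and with the volume of the ball gives
$$a\min\{r/\sqrt d,\tfrac12\}\le U^{1/d}\le Cr/\sqrt d .$$
For $R_0$ large, it follows that $ce^{-2R_d}\le r^2/d\le Ce^{-2R_d}$.

Let $K^d_\lambda(\mathbf z,\cdot)=\bigotimes_iK_\lambda(z_i,\cdot)$. The mean of $|\mathbf Z'-\mathbf z|^2$ under this law is continuous in $\lambda$ and lies in $[cd/\lambda,Cd/\lambda]$. For $R_0$ large, it therefore equals $r^2$ for some
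$$1\le\lambda\le\Lambda:=Ce^{2R_d}.$$
For this $\lambda$, the Berry–Esseen theorem gives a constant $C_1$ such that, for large $d$,
$$K_\lambda^d\big(\mathbf z,\{\lambda r^2-C_1\le\lambda|\mathbf Z'-\mathbf z|^2\le\lambda r^2\}\big)\ge d^{-1/2}.$$
A change of measure then shows that
$$\mu^d(B)\ge d^{-1/2}e^{\lambda r^2-C_1}\prod_ic_\lambda(z_i).$$
On $B$, the density of $K^d_\lambda(\mathbf z,\cdot)$ with respect to $\mu^d$ is at least $e^{-\lambda r^2}/\prod_ic_\lambda(z_i)$. Combining the two bounds,
$$\mu^d(\cdot\,|B)\le e^{C_1}\sqrt d\;K_\lambda^d(\mathbf z,\cdot).$$

Rounding $\lambda$ down to a multiple of $1/d$ costs at most a factor $e$ in this inequality, since $(z-z')^2\le1$. We may assume $\Lambda\le d$, because otherwise $de^{-4R_d}$ is bounded and the theorem follows from $\Delta\ge0$. The rounded values then lie in a fixed set $\mathcal G\subset[1,\Lambda]$ with at most $d^2$ elements.

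Averaging over $U$ and $\mathbf z$, and applying the channel $P^d_{X|Z}$, we obtain
$$Q_{XZ}\le C\sqrt d\sum_{\lambda\in\mathcal G}Q_\lambda^d+Q', \tag{16}$$
where $Q'$ is a measure of total mass at most $3e^{-d}$.

### C. Conclusion

The Bhattacharyya coefficient $\mathrm{BC}(P,Q)=\int\sqrt{dP\,dQ}$ is monotone and subadditive in $Q$, and multiplicative over products. For probability measures it satisfies $D\ge-2\log\mathrm{BC}$ and $\mathrm{BC}\le e^{-\mathrm{TV}^2/2}$. By (15) and (16),
$$\mathrm{BC}(P^d_{XZ},Q_{XZ})\le Cd^{9/4}e^{-cd/\Lambda^2}+\sqrt3\,e^{-d/2}.$$
Taking logarithms gives $\Delta\ge c\,d\,e^{-4R_d}-C\log d$, which is the claim. ∎
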